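# WHAT DOES IT COST TO PLAN A COUNTERFACTUAL AUDIT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pilot–plan–certify audit uses a pilot to choose the budget of an independent final test. The test must be safe, and the budget must reliably give it adequate power. We determine the least total cost of these guarantees for bounded paired losses under conditional χ² shifts, when each anchor's sibling count is chosen adaptively from a finite menu and the promised budget is charged in full. As the safety and planning error levels tend to zero, a two-step Kullback–Leibler projection gives the first-order trade-off between pilot and final audit at every certifiable law. One planner attains the least total cost without knowing the law.

For a single sibling count and equal error levels, this cost is at least 6.28… times that of an oracle who knows the law, and the constant is sharp. The ratio is at most 8.6 with enumerated nuisances and at most 14.6 with eight sampled siblings. For any sibling count it is at most 21.6, counted in anchors, if the planner may draw four times as many siblings. The exact formula and the lower bound extend to closed convex nulls in compact convex models, where the ratio can be unbounded. At fixed error levels we give a lower bound and, for finitely many loss values, an adaptive upper bound.

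## 1 INTRODUCTION

A counterfactual audit compares a fine-tuned model with a baseline on independent task *anchors*, each evaluated under several label-preserving edits called *siblings*. It certifies a gain when the improvement survives every nuisance shift in a declared class. Anonymous (2027) separates three promises that an auditor can make. False certificates should be rare. A budget proposed from a pilot should rarely be too small. A correctly budgeted final audit should usually succeed.

That work gives a procedure with all three guarantees, but it is expensive. Its mean total costs are 70 to 646 times a local information benchmark, and 35 of its 144 pilots return no plan. Its Appendix E.6 shows that one regular construction cannot combine a negligible pilot with a near-oracle final audit. It leaves open both a general impossibility result and planning within a constant factor.

We ask: *what is the least total cost of a reliable plan, and how does it compare with the cost of certification by an oracle?* The answer comes from considering three laws. A finite pilot cannot separate the true law from its neighbours. The promised audit must therefore separate each of those neighbours from the null. This chain gives a lower bound, and we attain it by betting twice. The final audit bets against the null, and the pilot bets against the hypothesis that the final bet grows slowly.

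**Contributions.**

- **Exact cost.** Theorem 1 gives the first-order pilot–audit frontier as the error levels vanish. It covers all adaptive pilots and final tests on a finite menu, and concerns the exact robust target rather than its mean–variance envelope.
- **An unavoidable price.** Theorem 2 bounds the trade-off at every fixed error level. For one sibling count and equal vanishing levels it yields the sharp factor 6.28….
- **A bounded price.** Theorem 3 bounds the first-order ratio for a single sibling count, uniformly in the law and the shift radius. With four times as many siblings, the bound is also uniform in the sibling count.

## 2 RELATED WORK

**Planning from a pilot.** Conservative sample-size rules replace an estimated variance or effect by a confidence limit (Browne, 1995; Perugini et al., 2014). Whitehead et al. (2016) choose the pilot size to minimize total enrolment for such rules, and Liu & Yamamoto (2026) document the instability of plug-in planning. These works study specified tests. Anonymous (2027) gives finite-sample planning guarantees for robust audits, together with separate two-point lower bounds for the pilot and the total. We optimize over the pilot, the planning rule and the final test together.

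**Sequential testing and betting.** The first-order cost of testing alone is well understood (Chernoff, 1959; Kaufmann et al., 2016). Agrawal et al. (2026) treat general composite nulls, and Skiredj et al. (2026) attain the characteristic cost of a certification problem using an independent pilot. These results do not require a guarantee on the power of a future study. We use their change-of-measure method and the duality between divergences and e-variables (Grünwald et al., 2024; Larsson et al., 2025). Part 1 of Theorem 1 belongs to this tradition and serves as our benchmark.

**Information inequalities.** Lemma 4 is closely tied to the fact that a capacity-achieving input to a binary-input channel gives each symbol probability at least $1/e$ (Majani & Rumsey, 1991; Shulman & Feder, 2004). We claim only its application to planning. Lemma 6 uses global hypercontractivity (Keevash et al., 2024; Keller et al., 2023), and we include a proof of the version needed. Our addition is that the audit's null hypothesis supplies the required globalness.

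## 3 PLANNING INTERFACE

Freeze one candidate and its baseline. Assume valid deterministic labels and exact sampling from the reference nuisance law. The paired loss $Z$, candidate minus baseline, lies in a known compact set $\mathcal Z\subseteq[-1,1]$ containing $1$. An anchor determines the law $\pi$ of $Z$ across its siblings. An *audit law* $G$ is a distribution of $\pi$. With the weak topology, the set $\mathcal G$ of audit laws is compact, convex and metrizable.

For a radius $\rho>0$, the robust loss increase is

$$\Psi(G)=\sup\{\mathbb E[wZ]:\ w\ge0,\ \mathbb E[w\mid\pi]=1,\ \mathbb E(w-1)^2\le\rho\}.$$

The usual Lagrange dual (Anonymous, 2027, Appendices F.7 and G.3) is

$$\Psi(G)=\inf_{\eta>0}\Big\{\eta\rho+\int\inf_{t\in\mathbb R}\Big[t+\eta+\frac{\mathbb E_\pi(Z-t)_+^2}{4\eta}\Big]\,G(d\pi)\Big\}.$$

Hence $\Psi$ is concave and upper semicontinuous, and the null $\mathcal N=\{\Psi\ge0\}$ is compact and convex. Let $G_*$ be the law under which $Z\equiv1$. Since $\Psi\ge\mathbb EZ$,

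$$\tfrac12(G+G_*)\in\mathcal N\qquad\text{for every }G\in\mathcal G.\tag{1}$$

### 3.1 AUDITS AND PLANNERS

Fix a finite menu $\mathcal K\subset\{1,2,\dots\}\cup\{\infty\}$ with costs $c_k\ge1$. Choosing $k$ draws a fresh anchor and reveals $k$ conditionally IID paired losses. The choice $k=\infty$ stands for enumeration and reveals $\pi$. Write $G^{(k)}$ for the law of the observation. The costs $c_k=1$ count anchors, and $c_k=k$ count evaluations. Each choice may depend on earlier anchors and on independent randomness.

An **audit with budget $n$** spends at most $n$ and then certifies or abstains. It is **safe** if it certifies with probability at most $\delta$ under every null law.

A **planner** runs a sequential pilot of cost $T_0$. It then either reports infeasibility or returns a *plan*: a safe audit with some budget $\widehat N$, to be run on fresh anchors. It is **reliable** if

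$$\Pr{}_Q(\text{a plan is returned whose power under }Q\text{ is below }p)\le\alpha\qquad\text{for all }Q\in\mathcal G.$$

The total cost is $T=T_0+\widehat N$, with $\widehat N=0$ after infeasibility. These are the guarantees of Anonymous (2027, Theorem 2), with $\alpha=\delta_{\rm plan}$ and no restriction on the estimator.

### 3.2 A PLANNER FROM TWO BETS

A *bet* is a finite list of pairs, each a menu entry and a continuous score function, with a probability for each pair. One round draws a pair, pays its cost $c$, and scores the resulting observation. We identify a bet with its score $f$. It is *valid* for $\mathcal B\subseteq\mathcal G$ if $\mathbb E_Re^f\le1$ for all $R\in\mathcal B$.

A *scheme* consists of a bet $f$ valid for $\mathcal N$, numbers $b,s>0$, and a bet $g$ valid for

$$\mathcal S=\{Q\in\mathcal G:\ \mathbb E_Qe^{-s(f-bc)}\ge1\}.$$

The set $\mathcal S$ contains the laws under which $f$ may accumulate evidence too slowly. The scheme's *pilot rate* is $a(G)=\mathbb E_Gg/\mathbb Ec$, where $c$ is now the cost of a round of $g$.

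**Proposition 1** (Two-bet planner). *Given a scheme, play $g$ until its total score reaches $\log(1/\alpha)$. Then return the audit with budget*

$$n=c_{\max}+\frac{\log(1/\delta)+s^{-1}\log\frac1{1-p}}{b}$$

*that plays $f$ while at least $c_{\max}=\max_kc_k$ remains, and certifies if its total score is at least $\log(1/\delta)$. This planner is reliable. If $a(G)>0$, it returns a plan almost surely under $G$, and*

$$\mathbb E_GT_0\le\frac{\log(1/\alpha)+\operatorname{ess\,sup}_Gg}{a(G)}.$$

## 4 THE EXACT COST OF PLANNING

Define the information per unit cost and the distance to the null by

$$I(G\|Q)=\max_{k\in\mathcal K}\frac{\mathrm{KL}(G^{(k)}\|Q^{(k)})}{c_k},\qquad D(G)=\min_{R\in\mathcal N}I(G\|R).$$

By (1), $D(G)\le\log2$. If $D(G)=0$, some null law produces the same observations as $G$, so no safe audit has power above $\delta$. We call $G$ *certifiable* if $D(G)>0$.

Planning is governed by a second projection:

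$$b_G(a)=\min\{D(Q):I(G\|Q)\le a\},\qquad \Gamma_\kappa(G)=\inf_{0<a<D(G)}\Big\{\frac\kappa a+\frac1{b_G(a)}\Big\}.\tag{2}$$

Thus $b_G(a)$ is the evidence rate that remains at the worst law within information $a$ of the truth.

**Theorem 1** (Exact cost of planning). *Fix $p\in(0,1)$ and $\kappa>0$. Let $\delta\to0$ with $\alpha=\delta^\kappa$, and put $L=\log(1/\delta)$. The following hold at every certifiable $G$.*

1. ***Oracle cost.*** *The least budget of a safe audit with power $p$ at $G$ is $(1+o(1))L/D(G)$.*
2. ***Frontier.*** *Let $r,n>0$, and consider the probability under $G$ of returning a plan with $T_0\le rL$ and $\widehat N\le nL$. If $n\,b_G(\kappa/r)<1$, it tends to zero for every family of reliable planners. If $n\,b_G(\kappa/r)>1$, it tends to one for some family.*
3. ***Total cost.*** *For $t<\Gamma_\kappa(G)$, every family of reliable planners returns a plan with $T\le tL$ with probability tending to zero. One family, which does not depend on $G$, returns a plan with probability tending to one and satisfies $\mathbb E_GT/L\to\Gamma_\kappa(G)$.*

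The optimal planner selects a scheme using a design block of cost $o(L)$. Learning which test to use therefore has no first-order cost. The first-order overhead comes from proving that the chosen test will succeed.

## 5 FROM AN EXACT COST TO UNIVERSAL BOUNDS

By Theorem 1, the limiting ratio of optimal total cost to oracle cost is $D(G)\Gamma_\kappa(G)$. We call it the *price of planning*. Write $\mathrm{kl}$ for Bernoulli relative entropy and put $h(u)=1-u+u\log u$.

**Theorem 2** (The price is unavoidable). *Let $G$ be certifiable.*

1. *Fix any levels with $p>\delta$. Suppose a reliable planner has $\mathbb E_GT_0=r\in(0,\infty)$ and, with probability at least $q>\alpha$, returns a budget of at most $n$. Put $r_0=\mathrm{kl}(q,\alpha)/D(G)$ and $n_0=\mathrm{kl}(p,\delta)/D(G)$. Then*

$$\frac{r_0}r+\frac{n_0}n\le1,\qquad\text{and, if }|\mathcal K|=1,\qquad \frac{n_0}n\le h\Big(\frac{r_0}r\Big).$$

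2. *The price is at least $(1+\sqrt\kappa)^2$. If $|\mathcal K|=1$, it is at least*

$$\lambda(\kappa)=\min_{0<u<1}\Big\{\frac\kappa u+\frac1{h(u)}\Big\},\qquad\lambda(1)=6.28\ldots$$

3. *If $\mathcal Z=[-1,1]$ and $|\mathcal K|=1$, then $\lambda(\kappa)$ is the infimum of the price over certifiable laws, for every sibling count and every $\rho$.*

Here $r_0$ and $n_0$ are the usual information bounds for the two stages taken separately. They cannot be approached together. With one sibling count, a final budget within 10% of $n_0$ requires a pilot longer than $55r_0$.

**Scope beyond audits.** Theorem 1 and parts 1–2 of Theorem 2 use little of the audit model. They hold when $\mathcal G$ is any compact convex metrizable set, $\mathcal N$ is a closed convex subset, $0<D(G)<\infty$, and each menu entry is a continuous affine map from $\mathcal G$ to the laws on a compact metric space.

In that generality the price is unbounded. Take a fair coin and the null $\theta\le e^{-m}$, with $m\ge2$. Then $D(G)\ge m/2-\log2$. The coin $Q$ with $\theta=1/m$ has $I(G\|Q)\le\frac12\log m$ and $D(Q)\le1$. Hence $\Gamma_\kappa(G)\ge\min\{1,2\kappa/\log m\}$, and the price diverges with $m$.

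Audits behave better. Let $D_k$ and $\Gamma_{\kappa,k}$ refer to the menu $\{k\}$ with unit cost. Put $M_\infty=2$, and $M_k=2k^k/k!$ for finite $k$.

**Theorem 3** (The price is bounded for audits). *Suppose $D_k(G)>0$.*

1. *If $C\ge2$ and $M_k^{1/C}-1\le\log(1+(M_k-1)/C)$, then*

$$D_k(G)\,\Gamma_{\kappa,k}(G)\le C(1+\sqrt\kappa)^2.$$

*One may take $C=2.15$ for $k\in\{1,\infty\}$, $C=2.3$ for $k=2$, and $C=3.65$ for $k=8$.*

2. *For every finite $k$,*

$$D_k(G)\,\Gamma_{\kappa,4k}(G)\le5.4\,(1+\sqrt\kappa)^2.$$

None of these constants depends on the law, its margin or the shift radius. At $\kappa=1$, every certifiable audit with enumerated nuisances has a price between 6.28 and 8.6.

The idea behind Theorem 3 is that (1) limits how much evidence one anchor can carry. For large $k$, a rare configuration of siblings might still carry a great deal. Part 2 shows that averaging over subsets of $4k$ siblings spreads this evidence out.

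Theorem 1 fixes the law and shrinks the error levels. The next result allows fixed levels and small margins.

**Proposition 2** (Fixed levels, finitely many losses). *Let $\mathcal Z$ be finite, let $\mathcal K=\{k\}$ with $k<\infty$ and unit cost, and let $d$ be the number of possible histograms of $k$ losses. For any levels there is a reliable planner that, under every certifiable $G$, returns a plan almost surely and satisfies*

$$\mathbb E_GT\le\frac{C_0k}{D(G)}\Big[d+\log\frac1{\alpha\delta(1-p)}+\log\log\frac6{D(G)}\Big],$$

*where $C_0$ is an absolute constant.*

An iterated logarithm is the familiar cost of not knowing the margin (Farrell, 1964; Agrawal et al., 2026).

## 6 A WORKED COMPARISON

Proposition 1 is already useful at conventional levels. Consider laws A–C of Anonymous (2027, Appendix F.1), with $\rho=.05$, $\delta=.025$, $\alpha=.05$, $p=.9$ and eight siblings.

Let $Y$ be their generic response at $\eta=1/4$. It is $\rho/4$, plus the sibling mean, plus the average of $(Z_{2j-1}-Z_{2j})^2/2$. By their Proposition 2 and its proof, $\mathbb EY\ge\Psi$, and $Y\le2.0125$ always. The following is therefore a scheme:

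$$e^f=1-Y/4,\qquad s=1,\qquad b=.0016,\qquad e^g=1+.9\,(e^{-b}-e^{-f}).$$

Its final audit uses 3,745 anchors. Appendix D shows that its expected pilot is below 2,200 anchors under each of the three laws.

| Law | Reported pilot | Reported median final audit | Reported feasibility | Two-bet expected total | Two-bet feasibility |
|---|---|---|---|---|---|
| A | 2,048 | 7,276 | 24/24 | < 6,000 | almost sure |
| B | 2,048 | 64,036 | 4/24 | < 6,000 | almost sure |
| C | 2,048 | 34,694 | 23/24 | < 6,000 | almost sure |

All costs are in anchors, and the last two columns are proved rather than simulated. We chose the constants with these laws in view. Safety and reliability nevertheless hold under every law and need no support information beyond $[-1,1]$.

## 7 DISCUSSION AND CONCLUSION

A reliable budget has a first-order cost that no choice of estimator removes. That cost is given exactly by (2). For a single sibling count and equal error levels it is at least 6.28 oracle audits, and for enumerated nuisances or a few siblings it is not much more.

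The exact constants are asymptotic, and convergence is not claimed to be uniform in the law. We do not show that the optimal planner is computationally efficient. The model excludes reuse of pilot data in the final test, refunds of unspent budget, and stopping within an anchor. We do not know the best constants in Theorem 3, or whether its second part holds without extra siblings.

# APPENDIX

## A THE EXACT FRONTIER: CONSTRUCTION AND PROOFS

We use the variational formula

$$\mathrm{KL}(P\|P')=\sup_f\{\mathbb E_Pf-\mathbb E_{P'}(e^f-1)\}.\tag{3}$$

On a compact metric space, the supremum is the same over continuous $f$ as over bounded measurable $f$.

Formula (3) shows that $I$ is jointly convex and lower semicontinuous. So the minima defining $D$ and $b_G$ are attained, and both functions are convex and lower semicontinuous. The function $b_G$ is also finite and nonincreasing, hence continuous on $[0,\infty)$. Since $I=0$ means equal observation laws, $b_G(0)=D(G)$, and $b_G(a)>0$ exactly when $a<D(G)$.

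### A.1 PROOF OF PROPOSITION 1

Under a null law, the exponential of the running total of $f$ is a nonnegative supermartingale. The number of rounds is bounded, so the audit is safe.

Let $Q\notin\mathcal S$. Then $\exp\{-s\sum(f-bc)\}$ is a supermartingale under $Q$. When the audit ends it has spent more than $n-c_{\max}$. If it abstains, this supermartingale exceeds

$$\exp\{s[b(n-c_{\max})-\log(1/\delta)]\}=\frac1{1-p}.$$

The power is therefore at least $p$.

If $Q\in\mathcal S$, Ville's inequality bounds the probability of returning any plan by $\alpha$. This proves reliability. The remaining claims follow from the strong law and Wald's identity. ∎

### A.2 THREE LEMMAS

**Lemma 1** (Change of measure). *Let $I(G\|Q)<\infty$. Let a procedure stop at cost $\tau$, and let $A\subseteq\{\tau<\infty\}$ be determined by its transcript.*

1. *If $\mathbb E_G\tau<\infty$, then $\mathrm{kl}(\Pr_GA,\Pr_QA)\le I(G\|Q)\,\mathbb E_G\tau$.*
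2. *Suppose $rI(G\|Q)<u$. As $L\to\infty$, $\Pr_GA\to0$ uniformly over procedures and events with $A\subseteq\{\tau\le rL\}$ and $\Pr_QA\le e^{-uL}$.*

*Proof.* Generate an IID stream for each menu entry in advance. The transcript's log likelihood ratio is $\Lambda=\sum_k\sum_{i\le N_k}\ell_{k,i}$, where $N_k$ counts uses of $k$. Under $G$, the $\ell_{k,i}$ are integrable with mean at most $c_kI(G\|Q)$. Wald's identity and data processing give part 1 (Kaufmann et al., 2016).

On $\{\tau\le rL\}$,

$$\Lambda\le rL\,I(G\|Q)+\sum_k\max_{m\le rL}\Big|\sum_{i\le m}(\ell_{k,i}-\mathbb E_G\ell_{k,i})\Big|.$$

The last sum does not depend on the procedure and is $o(L)$ almost surely. For $rI(G\|Q)<u'<u$, we get

$$\Pr{}_GA\le\Pr{}_G(A,\ \Lambda>u'L)+e^{u'L}\Pr{}_QA\longrightarrow0.\qquad∎$$

**Lemma 2** (Separation). *Let $\mathcal A,\mathcal B\subseteq\mathcal G$ be nonempty, compact and convex. Suppose $I(Q\|R)>b$ for all $Q\in\mathcal A$ and $R\in\mathcal B$. Then some bet $f$ is valid for $\mathcal B$ and satisfies $\min_{Q\in\mathcal A}\mathbb E_Q(f-bc)>0$.*

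*Proof.* By (3), at each pair $(Q,R)$ one of the continuous affine functions

$$(Q,R)\mapsto\mathbb E_{Q^{(k)}}f-\mathbb E_{R^{(k)}}(e^f-1)-bc_k$$

is positive. By compactness, finitely many suffice. Together they map $\mathcal A\times\mathcal B$ onto a compact convex set that misses the nonpositive orthant. A separating hyperplane gives a convex combination that is positive everywhere.

This combination is a bet $f_0$ with $\min_{\mathcal A}\mathbb E_Q(f_0-bc)>m$, where $m=\max_{\mathcal B}\mathbb E_R(e^{f_0}-1)$. Take $f=f_0-m$. It is valid because $(1+m)e^{-m}\le1$. ∎

**Lemma 3** (Schemes attain the frontier). *If $0<a<D(G)$ and $0<b<b_G(a)$, there is a scheme with parameter $b$, pilot rate $a(G)>a$, and $G\notin\mathcal S$.*

*Proof.* Apply Lemma 2 to $\mathcal A=\{Q:I(G\|Q)\le a\}$ and $\mathcal B=\mathcal N$ to obtain $f$. Put $\xi=f-bc$. For $s\|\xi\|_\infty\le1$,

$$\mathbb E_Qe^{-s\xi}\le1-s\,\mathbb E_Q\xi+s^2\|\xi\|_\infty^2.$$

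For small $s>0$, the right side is below one throughout $\mathcal A$. Thus $\mathcal S$ misses $\mathcal A$, that is, $I(G\|Q)>a$ for all $Q\in\mathcal S$.

The set $\mathcal S$ is compact and convex, and it contains $\mathcal N$ by Jensen's inequality. Apply Lemma 2 again, to $\{G\}$ and $\mathcal S$, to obtain $g$. ∎

### A.3 PROOF OF THEOREM 1

**Oracle cost.** If $nD(G)<1$, apply Lemma 1(2) with $u=1$ and a closest null law. Every safe audit with budget at most $nL$ then has power $o(1)$ at $G$. Conversely, Lemma 3 with small $a$ allows any $b<D(G)$. The corresponding audit has power $p$ at $G$ and budget $L/b+O(1)$.

**Frontier.** Suppose $n\,b_G(\kappa/r)<1$. By continuity of $b_G$, some $Q$ satisfies

$$rI(G\|Q)<\kappa,\qquad nD(Q)<1.$$

By Lemma 1(2), for large $L$ no safe audit with budget at most $nL$ has power $p$ at $Q$. Reliability at $Q$ therefore bounds the $Q$-probability of returning such a budget by $e^{-\kappa L}$. Applying Lemma 1(2) to the pilot shows that the stated event has $G$-probability $o(1)$.

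If $n\,b_G(\kappa/r)>1$, use Lemma 3 with $a=\kappa/r$ and $1/n<b<b_G(a)$. By the strong law, the two-bet planner has $T_0/L\to\kappa/a(G)<r$. Also $\widehat N/L\to1/b<n$.

**Lower bound on total cost.** Choose $\epsilon>0$ with $t+2\epsilon<\Gamma_\kappa(G)$. On $\{T\le tL\}$, round $T_0/L$ and $\widehat N/L$ up to positive multiples of $\epsilon$. This yields one of finitely many pairs $(r,n)$ with $r+n<\Gamma_\kappa(G)$. Each satisfies $n\,b_G(\kappa/r)<1$ by (2). A union bound finishes the argument.

**One planner for all laws.** For a scheme $\sigma$, put $t_\sigma(G)=\kappa/a_\sigma(G)+1/b_\sigma$, interpreted as infinity if $a_\sigma(G)\le0$. Lemma 3 gives $\inf_\sigma t_\sigma(G)\le\Gamma_\kappa(G)$.

For each rational $t$, the sets $\{G:t_\sigma(G)<t\}$ are open. Their union is covered by countably many of them, because $\mathcal G$ is second countable. Hence a fixed list of schemes, indexed by $i=1,2,\dots$, satisfies $\inf_it_i(G)\le\Gamma_\kappa(G)$ at every certifiable $G$.

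Call $i$ *active* if $i$, $\|g_i\|_\infty$ and $1/(s_ib_i)$ are all at most $\log L$. The planner proceeds as follows.

1. Play each active $g_i$ for $\lceil\sqrt L\rceil$ rounds. Divide the mean score by the known mean cost and subtract $L^{-1/8}$, obtaining $\hat a_i$.
2. Choose $i$ minimizing $\hat t_i=\kappa/\hat a_i+1/b_i$ among active indices with $\hat a_i>0$. Report infeasibility if there is none, or if the minimum exceeds $\log L$.
3. Run the chosen two-bet planner on fresh anchors. Report infeasibility if its pilot cost exceeds $L\log^2L$.

Conditional on step 1, Proposition 1 gives reliability. Step 1 costs $o(L)$.

By Hoeffding's inequality, with probability $1-o(1/L)$,

$$a_i(G)-2L^{-1/8}\le\hat a_i\le a_i(G)\qquad\text{for all active }i.$$

Every fixed index is eventually active. On this event, therefore, the selected index has $\hat t_i\le\Gamma_\kappa(G)+o(1)$, with a deterministic remainder. Its expected pilot cost is at most $(\kappa L+\log L)/\hat a_i$, and its final budget is $L/b_i+O(\log L)$. Their sum is at most $\Gamma_\kappa(G)L+o(L)$. By Markov's inequality, step 3 aborts with probability $o(1)$.

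Off this event the cost is $O(L\log^2L)$, which contributes $o(L)$ to the expectation. Together with the lower bound, this gives $\mathbb E_GT/L\to\Gamma_\kappa(G)$. ∎

## B THE UNAVOIDABLE PRICE

### B.1 A MIXTURE INEQUALITY

**Lemma 4.** *Let $0<\mathrm{KL}(P\|R)<\infty$ and $u\in(0,1)$. Some mixture $Q_x=(1-x)P+xR$ satisfies*

$$\mathrm{KL}(P\|Q_x)=u\,\mathrm{KL}(P\|R),\qquad\mathrm{KL}(Q_x\|R)\le h(u)\,\mathrm{KL}(P\|R).$$

*Proof.* Let $q_s$ be the density of $Q_s$ with respect to $P+R$, and put $J(s)=s\int(q_1-q_0)^2/q_s$. This function is nondecreasing, because $q_s/s$ is nonincreasing. Taylor's formula for $y\log y$ and Tonelli's theorem give

$$\mathrm{KL}(Q_x\|Q_y)=\int_x^y(1-x/s)J(s)\,ds,\qquad0\le x\le y\le1.$$

In particular, $F(x)=\mathrm{KL}(P\|Q_x)=\int_0^xJ$ is continuous. Choose $x\in(0,1)$ with $F(x)=uF(1)$. Then

$$(1-x)F(1)+F(x)\log x-\mathrm{KL}(Q_x\|R)=\int_0^1\omega J.$$

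Here $\omega=1-x+\log x\le0$ on $(0,x)$, and $\omega(s)=x/s-x\ge0$ on $(x,1)$. Direct integration gives $\int_0^1\omega=0$. Since $J$ is nondecreasing, $\int_0^1\omega J\ge0$.

Hence $\mathrm{KL}(Q_x\|R)\le(1-x+u\log x)F(1)$. The coefficient is largest at $x=u$, where it equals $h(u)$. ∎

### B.2 PROOF OF THEOREM 2

Write $D=D(G)$ and let $R$ be a closest null law. Apply convexity of $I$ to $(1-u)G+uR$, and apply Lemma 4 when there is one menu entry. For $0<u<1$ this gives

$$b_G(uD)\le(1-u)D,\qquad\text{and}\qquad b_G(uD)\le h(u)D\ \text{ if }|\mathcal K|=1.\tag{4}$$

Substituting (4) into (2) proves part 2. For $\kappa=1$, the minimum defining $\lambda$ occurs near $u=.305$.

For part 1, take $a<\mathrm{kl}(q,\alpha)/r$ and let $Q$ attain $b_G(a)$. Suppose that $n\,b_G(a)<\mathrm{kl}(p,\delta)$. By Lemma 1(1), no safe audit with budget at most $n$ has power $p$ at $Q$. Such a budget is then returned with probability at most $\alpha$ under $Q$, but at least $q$ under $G$. Lemma 1(1), applied to the pilot, gives $\mathrm{kl}(q,\alpha)\le ra$, a contradiction.

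By continuity,

$$\mathrm{kl}(p,\delta)\le n\,b_G\big(\mathrm{kl}(q,\alpha)/r\big).$$

The left side is positive, so $r_0<r$. Now apply (4) with $u=r_0/r$.

For part 3, normalize the cost to one and let $G$ have $Z\equiv-\gamma$. Its observation is a single point $x_0$, so $I(G\|Q)=-\log Q^{(k)}\{x_0\}$. No null law is concentrated on $x_0$, and $(G+\gamma G_*)/(1+\gamma)$ is null. Thus $0<D\le\log(1+\gamma)$.

If $I(G\|Q)\le uD$, then $Q$ gives $x_0$ probability at least $e^{-uD}$. Every null law gives it probability at most $e^{-D}$. By data processing,

$$b_G(uD)\ge\mathrm{kl}(e^{-uD},e^{-D})=(h(u)+o(1))D\qquad(\gamma\downarrow0).$$

Taking the minimizing $u$ shows that the price tends to $\lambda(\kappa)$. ∎

## C THE BOUNDED PRICE

### C.1 A CHAIN INEQUALITY

**Lemma 5.** *Let $C\ge2$ and $M\ge1$ satisfy $M^{1/C}-1\le\log(1+(M-1)/C)$. If $X\le M$ is positive and bounded away from zero, then for any laws $P,Q,R$,*

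$$\mathbb E_P\log X-\mathbb E_R(X-1)\le C\,\{\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|R)\}.$$

*Proof.* Apply (3) to the first divergence with $f=C^{-1}\log X$, and to the second with $f=\log(1+(X-1)/C)$. Adding the two bounds, it suffices to show that

$$\psi(x)=\log\Big(1+\frac{x-1}C\Big)-x^{1/C}+1\ge0\qquad\text{on }(0,M].$$

The derivative $\psi'$ has the sign of $Cx^{1-1/C}-(C+x-1)$. This concave function vanishes at $1$ with slope $C-2\ge0$. So $\psi$ decreases to $\psi(1)=0$ on $(0,1]$. Beyond $1$ it rises, possibly on an empty interval, and then falls. The assumption $\psi(M)\ge0$ completes the proof. ∎

### C.2 SPREADING OUT RARE EVIDENCE

**Lemma 6.** *Let $f:\mathcal Z^k\to[0,1]$ be symmetric, with $\mathbb E_{\pi^{\otimes k}}f\le\epsilon$ for every law $\pi$ on $\mathcal Z$. Let $U$ be the average of $f$ over all $k$-subsets of $4k$ siblings. Then for every $\pi$,*

$$\mathbb E_{\pi^{\otimes4k}}U^2\le\epsilon^{1/4}\,\mathbb E_{\pi^{\otimes k}}f.$$

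*Proof.* Fix $\pi$ and put $\mu=\mathbb Ef$. Let $E_i$ integrate out coordinate $i$, and define

$$L_S=\prod_{i\in S}(\mathrm{Id}-E_i),\qquad \mathsf T_\theta=\prod_i\big(\theta\,\mathrm{Id}+(1-\theta)E_i\big).$$

Write $f=\sum_Af^{=A}$ for the Hoeffding decomposition. Then $L_Sf=\sum_{A\supseteq S}f^{=A}$ and $\mathsf T_\theta f=\sum_A\theta^{|A|}f^{=A}$.

**Restrictions.** Fix $j$ values $z_S$. Sample $k$ times from the mixture that selects each fixed value with probability $1/k$ and otherwise draws from $\pi$. Each of the $j$ fixed components is selected exactly once with probability

$$\frac{k!}{(k-j)!}\,\frac{(k-j)^{k-j}}{k^k}=\prod_{i=k-j+1}^k(1-1/i)^{i-1}\ge e^{-j}.$$

The hypothesis applies to this mixture. By symmetry of $f$,

$$\mathbb E[f\mid z_S]\le e^{|S|}\epsilon.\tag{5}$$

**A fourth-moment bound.** For bounded Hilbert-valued $F$,

$$\mathbb E\|\mathsf T_{1/2}F\|^4\le\sum_S(3/16)^{|S|}\,\mathbb E\big(\mathbb E[\|L_SF\|^2\mid z_S]\big)^2.\tag{6}$$

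For one coordinate, write $F=v+g$ with $v$ constant and $\mathbb Eg=0$. Expand the fourth power and use $\|v\|\|g\|^3/2\le\|v\|^2\|g\|^2/2+\|g\|^4/8$. This gives

$$\mathbb E\|v+g/2\|^4\le\|v\|^4+2\|v\|^2\,\mathbb E\|g\|^2+\tfrac3{16}\mathbb E\|g\|^4\le(\mathbb E\|F\|^2)^2+\tfrac3{16}\mathbb E\|g\|^4.$$

For $k$ coordinates, apply this inequality in the last one. Apply the induction hypothesis to the first resulting term, viewing $F$ as taking values in $L^2$ of the last coordinate. Apply it to the second term with the last coordinate fixed. The two applications give the terms of (6) with $k\notin S$ and $k\in S$, respectively.

**Conclusion.** Take $F=\mathsf T_{1/2}f$. It lies in $[0,1]$ and inherits (5). The function $L_SF$ is a signed sum of $2^{|S|}$ partial averages of $F$. Each lies in $[0,1]$ and has conditional mean at most $e^{|S|}\epsilon$ given $z_S$. Hence $\mathbb E[(L_SF)^2\mid z_S]\le(4e)^{|S|}\epsilon$, and (6) gives

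$$\|\mathsf T_{1/4}f\|_4^4\le\epsilon\sum_S(3e/4)^{|S|}\|L_SF\|_2^2=\epsilon\sum_A\Big(\frac{1+3e/4}4\Big)^{|A|}\|f^{=A}\|_2^2\le\epsilon\mu.$$

Finally, the Hoeffding decomposition of $U$ and Hölder's inequality yield

$$\mathbb EU^2=\sum_A\frac{\binom k{|A|}}{\binom{4k}{|A|}}\|f^{=A}\|_2^2\le\langle f,\mathsf T_{1/4}f\rangle\le\mu^{3/4}(\epsilon\mu)^{1/4}.\qquad∎$$

### C.3 PROOF OF THEOREM 3

Fix $0<D'<D_k(G)$, and apply Lemma 2 to $\{G\}$ and $\mathcal N$. Average $e^f$ over the bet's randomization and, for finite $k$, over permutations of the siblings. By Jensen's inequality, this gives a positive continuous symmetric $X$ with

$$\mathbb E_G\log X>D',\qquad\mathbb E_RX\le1\quad(R\in\mathcal N).$$

Applying (1) to the law concentrated on one $\pi$ shows that

$$\mathbb E[X\mid\pi]\le2\qquad\text{for every }\pi.\tag{7}$$

For $k=\infty$, this says $X\le2$. For finite $k$, let $\pi$ be the empirical law of a tuple $z$. A sample from $\pi$ is a permutation of $z$ with probability at least $k!/k^k$. So $X\le M_k$ in both cases.

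**Part 1.** Lemma 5 gives $I(G\|Q)+D_k(Q)\ge D'/C$ for every $Q$. Letting $D'\uparrow D_k(G)$ gives $b_G(a)\ge D_k(G)/C-a$. Now use

$$\min_{0<a<x}\Big\{\frac\kappa a+\frac1{x-a}\Big\}=\frac{(1+\sqrt\kappa)^2}x.\tag{8}$$

For the three stated values of $C$, the condition holds because $.3805<.3819$, $.828<.834$ and $5.32<5.43$, respectively.

**Part 2.** Fix $Q\in\mathcal G$ and $R\in\mathcal N$, and put

$$\Sigma=\mathrm{KL}(G^{(4k)}\|Q^{(4k)})+\mathrm{KL}(Q^{(4k)}\|R^{(4k)}).$$

Take $M=2^{13}$, $\bar X=\min(X,M)$ and $A_u=\{X>u\}$. Then

$$D'<\mathbb E_G\log X-\mathbb E_R(X-1)=\mathbb E_G\log\bar X-\mathbb E_R(\bar X-1)+\int_M^\infty\Big(\frac{G^{(k)}(A_u)}u-R^{(k)}(A_u)\Big)du.$$

The pair $M=2^{13}$, $C=13/3$ satisfies Lemma 5, since $7<\log1891$. By data processing, the terms involving $\bar X$ total at most $13\Sigma/3$.

Use the Hellinger convention $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $H=H(G^{(4k)},R^{(4k)})$. The triangle inequality and $H^2\le\mathrm{KL}$ give $H^2\le2\Sigma$.

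By (7), Lemma 6 applies to $\mathbf 1_{A_u}$ with $\epsilon=2/u$. Write $x=G^{(k)}(A_u)$ and $y=R^{(k)}(A_u)$. Average Lemma 6 over $\pi$ and apply Cauchy–Schwarz to obtain

$$x-y=\mathbb E_GU-\mathbb E_RU\le H\big(\sqrt{\mathbb E_GU^2}+\sqrt{\mathbb E_RU^2}\big)\le H(2/u)^{1/8}(\sqrt x+\sqrt y).$$

Thus $\sqrt x\le\sqrt y+H(2/u)^{1/8}$. The inequality $(v+w)^2\le uv^2+uw^2/(u-1)$ then gives

$$\frac xu-y\le\frac{H^2(2/u)^{1/4}}{u-1}.$$

The integral is therefore at most

$$\frac M{M-1}\,4(2/M)^{1/4}H^2\le\frac M{M-1}\Sigma.$$

Altogether $D'\le5.4\,\Sigma$. Letting $D'\uparrow D_k(G)$ and applying (8) proves the claim. ∎

## D FIXED ERROR LEVELS

### D.1 PROOF OF PROPOSITION 2

Reduce each observation to its histogram, which is sufficient. We use two published facts.

- The empirical law $\hat P$ of $m$ draws from $P$ on $d$ points satisfies $\mathbb E\exp\{\frac m2\mathrm{KL}(\hat P\|P)\}\le2^{d-1}$ (Agrawal, 2020). Hence $\Pr\{H^2(\hat P,P)>x\}\le2^{d-1}e^{-mx/2}$.
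- Two convex sets of laws on a finite set, at Hellinger distance at least $\epsilon$, admit a test on $n$ draws with both errors uniformly at most $e^{-n\epsilon^2/2}$ (Le Cam, 1986).

**The planner.** After $2^j$ anchors, for $j=1,2,\dots$, form the Hellinger ball around the empirical law with squared radius

$$\epsilon_j^2=2^{1-j}\Big(d+\log\frac{j(j+1)}\alpha\Big).$$

Stop at the first index $J$ for which the centre is at distance at least $2\epsilon_J$ from the null. Return the test between this ball and the null, with

$$\widehat N=\big\lceil2\epsilon_J^{-2}\log(1/\min\{\delta,1-p\})\big\rceil.$$

With probability at least $1-\alpha$, all the balls contain the true observation law. The planner is therefore reliable.

**Its cost.** Let $H_0$ be the Hellinger distance from $G^{(k)}$ to the null, and let $j_0$ be the first index with $\epsilon_j\le H_0/4$. The radii decrease, $\epsilon_{j+1}^2\ge\epsilon_j^2/2$, and $j_0>1$. Hence $\epsilon_{j_0}^2\ge H_0^2/32$ and

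$$2^{j_0}=O\Big(\frac{d+\log(1/\alpha)+\log\log(6/H_0^2)}{H_0^2}\Big).$$

Failing to stop at $j\ge j_0$ requires an empirical Hellinger error above $H_0/2$. This has probability at most $\exp(-3\cdot2^{j-j_0})$. Consequently $\mathbb E2^J=O(2^{j_0})$ and $\mathbb E\epsilon_J^{-2}=O(H_0^{-2})$.

It remains to compare $H_0$ with $D(G)$. For $x>0$ and real $w$,

$$w^2\log x-(x-1)\le(2+\log_+x)(w-1)^2.$$

Take discriminants in $w$. For $x=e^\ell\ge1$ the claim reduces to $e^\ell\ge1+\ell+\ell^2/2$. For $x=e^{-\ell}<1$ it reduces to $(2+\ell)(1+e^{-\ell})\ge4$. Both hold.

Apply the inequality with $x=X$ from Appendix C.3 and $w^2=dG^{(k)}/dR^{(k)}$, and integrate. Points where $R^{(k)}$ vanishes satisfy the limiting inequality. This gives $D(G)\le(2+\log M_k)H_0^2\le(k+3)H_0^2$. Since $d\ge k+1$, substitution proves the proposition. ∎

### D.2 CALCULATION FOR SECTION 6

Substituting the published parameters gives $|Y|\le1/4$ under all three laws. The variance identities of Anonymous (2027, Proposition 3) give the following upper bounds.

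| | A | B | C |
|---|---|---|---|
| $\mathbb EY$ | −.0291 | −.0228 | −.0197 |
| $\mathbb EY^2$ | .0132 | .0242 | .0074 |

Put $W=e^{-b}-(1-Y/4)^{-1}$. For $|Y|\le1/4$,

$$W\ge-b-\frac Y4-\frac{Y^2}{15},\qquad|W|\le b+\frac4{15}|Y|,\qquad|.9W|\le.062.$$

Since $\log(1+x)\ge x-.53x^2$ for $|x|\le.062$,

$$\mathbb Eg\ge.9\Big(-b-\frac{\mathbb EY}4-\frac{\mathbb EY^2}{15}\Big)-.43\Big(b+\frac4{15}\sqrt{\mathbb EY^2}\Big)^2\ge.0014$$

under each law. Proposition 1 now bounds the expected pilot by $(\log20+.062)/.0014<2{,}200$. The final audit uses $\lceil\log(400)/.0016\rceil=3{,}745$ anchors.
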